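# Sharp Oracle Complexity of Optimal Control of the Obstacle Problem with General Convex Control and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal control of the obstacle problem in a bounded open subset of $\mathbb R^n$ is studied. The functional is of tracking type with a fixed positive control cost, and the control and the state belong to general closed bounded convex sets. A method may access these sets only by minimizing convex functionals over them. Let $N$ be the least number of such steps that suffices, in the worst case, for an error $\eta$ in the functional and an $H_0^1$ error $\tau$ in the state constraint. If the target is positive on a set of positive measure, then $\ln N$ has the exact order $\tau^{-n}+\eta^{-n/4}$ for $n\le3$. The second term becomes $\eta^{-1}\ln^2(1/\eta)$ for $n=4$ and $\eta^{1-n/2}\ln(1/\eta)$ for $n\ge5$. The lower bounds hold for randomized methods. The upper bounds are attained by a deterministic method that needs only projections.

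**Keywords** Metric entropy • Minimizing sequence • Oracle complexity • State constraint • Variational inequality

**Mathematics Subject Classification (2020).** Primary 49J40, Secondary 90C26, 90C60

## 1 Introduction

Optimal control problems for variational inequalities are in general nonconvex. Much of their theory concerns optimality conditions (see [1], and [2, 3] for state constraints). Convexity survives in special cases, for example when the target lies below the obstacle and the state is either free [1] or bounded pointwise from above (see [3]). A sufficient condition for a stationary point to be a global minimum is given in [4].

Serovajsky [5] considers constraints $v\in V$, $y\in Y$ with arbitrary closed bounded convex sets, for $n\le3$. Following Warga [6], he looks for minimizing sequences. Two successive penalties reduce the problem to the minimization of one nonconvex functional over $V\times Y$, and its optimality system is left to an iterative method. No rate of convergence is given.

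We determine how fast such a procedure can be. We allow every method that reaches $V$ and $Y$ through convex minimization problems, with any choice of penalties and parameters. Let $N(\eta,\tau)$ be the number of convex problems needed for the error $\eta$ in the functional and the error $\tau$ in the state constraint. If the target is positive on a set of positive measure, we prove that for small $\eta$ and $\tau$

$$
\ln N(\eta,\tau)\asymp\tau^{-n}+
\begin{cases}
\eta^{-n/4},& n\le3,\\
\eta^{-1}\ln^2(1/\eta),& n=4,\\
\eta^{1-n/2}\ln(1/\eta),& n\ge5.
\end{cases}\tag{1}
$$

The first term is necessary even when $V$ is a fixed ball. The second is necessary even without a state constraint.

The closest complexity results known to us are of two kinds. Houska and Chachuat [7] give upper run-time bounds for a complete search in Hilbert space. Oracle lower bounds are classical for unknown nonconvex functions [8] and for norm maximization over finite-dimensional convex bodies [9]. In our setting the state equation and the functional are fixed and known, so the difficulty must be produced by the obstacle problem itself. We know of no earlier matching bounds for it.

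Several ideas are borrowed. Enumerating linearizations of the concave part of a functional is in the spirit of Toland [10] and Vavasis [11]. The sampling argument of Lemma 3.1 is Maurey's [12]. Lemma 4.1 adapts the hiding sets of Kaibel and Weltge [13] (see also the midpoint lemma of [14]). For $n\ge4$ we use holes of the critical size of Cioranescu and Murat [15], and for $n=4$ logarithmic cut-off functions of the kind used by Adams [16].

## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be non-empty, open and bounded. Functions on $\Omega$ are extended by zero. By $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and the scalar product of $L_2(\Omega)$. The space $H_0^1(\Omega)$ has the norm $\|\nabla y\|$, and $\|\cdot\|_{-1}$ is the dual norm. Let $\varkappa$ be the Friedrichs constant, so that $\|v\|_{-1}\le\varkappa\|v\|$.

Let $Z$ be the cone of non-negative functions in $H_0^1(\Omega)$. The state $y=y[v]$ of a control $v\in L_2(\Omega)$ is the unique solution in $Z$ of

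$$
\int_\Omega\nabla y\cdot\nabla(z-y)\,dx\ge\int_\Omega v(z-y)\,dx\quad\forall z\in Z.\tag{2}
$$

Equivalently, $y\in Z$, $-\Delta y-v\ge0$ and $\langle-\Delta y-v,y\rangle=0$. We recall some standard properties.

**Lemma 2.1** (i) *We have $\|\nabla(y[v]-y[w])\|\le\|v-w\|_{-1}$, and $y[tv]=ty[v]$ for $t\ge0$.*

(ii) *If $z\in H^1(\Omega)$, $z\ge0$ and $-\Delta z\ge v$, then $y[v]\le z$.*

(iii) *The map $v\mapsto y[v]$ is pointwise convex.*

*Proof* Test the inequality for each of the two states with the other one and add. This gives the estimate in (i). Homogeneity follows from uniqueness. For (ii), put $y=y[v]$ and $e=(y-z)^+\in H_0^1(\Omega)$. Testing (2) with $y-e$ gives $(\nabla y,\nabla e)\le(v,e)\le(\nabla z,\nabla e)$, so $e=0$. Assertion (iii) is (ii) applied to a convex combination of states. □

Put $Y_{\max}=\{y\in H_0^1(\Omega):\|\nabla y\|\le\varkappa\}$. Consider closed convex sets $V\subset\{\|v\|\le1\}$ and $Y\subset Y_{\max}$ such that

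$$U=\{(v,y)\in V\times Y:\ y=y[v]\}$$

is non-empty. By $\mathcal P$ denote the class of all these pairs $(V,Y)$. The ball $Y_{\max}$ contains the states of all controls from $V$, so $Y=Y_{\max}$ means that there is no state constraint. Fix $y_\partial\in L_2(\Omega)$ and $\chi>0$, and define

$$I(v,y)=\tfrac12\|y-y_\partial\|^2+\tfrac\chi2\|v\|^2,\qquad E(v)=I(v,y[v]).$$

**Problem P1** *Given $(V,Y)\in\mathcal P$, find a pair in $U$ with the least value of $I$.*

A control $v$ is an *$(\eta,\tau)$-solution* if

$$v\in V,\qquad E(v)\le\inf I(U)+\eta,\qquad\operatorname{dist}(y[v],Y)\le\tau,$$

where the distance is taken in $H_0^1(\Omega)$.

Put $W=L_2(\Omega)\times H_0^1(\Omega)$. In one *convex step* a method chooses a convex lower semicontinuous functional $J:W\to\mathbb R\cup\{+\infty\}$. If $J=+\infty$ on $V\times Y$, it is told so. Otherwise it receives the minimizer of $J$ on $V\times Y$ that has the least norm.

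A *method* is a rule that, for every sequence of previous answers, proposes a control and chooses the next functional. It knows $\Omega$, $\chi$ and $y_\partial$. All computations that do not involve $V$ and $Y$ are free, including the exact solution of (2). A randomized method also depends on a random parameter.

By $N(\eta,\tau)$ denote the least $N$ for which some randomized method, on every problem in $\mathcal P$, proposes an $(\eta,\tau)$-solution after $N$ steps with probability at least $1/2$.

**Remark 2.2** Projections, linear minimizations, Gauss–Newton steps and convex relaxations over $V\times Y$ are convex steps. So the model contains the scheme of [5] combined with any iteration built from them. If (2) were replaced by the Poisson equation, one convex step would solve Problem P1 exactly.

For $0<r<1$ put $L(r)=\ln(1/r)$ if $n=4$ and $L(r)=1$ if $n\ge5$. Define

$$
\mathcal H(r)=\begin{cases}r^{-n/2},&n\le3,\\ r^{2-n}L(r)\ln(1/r),&n\ge4.\end{cases}
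$$

The second term in (1) has the order $\mathcal H(\sqrt\eta)$. Unless stated otherwise, the positive constants $c$, $C$ and the meaning of "small" depend only on $\Omega$, $\chi$ and $y_\partial$.

## 3 Approximation by Convex Problems

Write $y_\partial=g-g^-$, where $g=\max(y_\partial,0)$. Then $E=\Phi-F$, where

$$F(v)=(g,y[v]),\qquad\Phi(v)=\tfrac12\|y[v]\|^2+(g^-,y[v])+\tfrac\chi2\|v\|^2+\tfrac12\|y_\partial\|^2.$$

By Lemma 2.1 and the inequality $y[v]\ge0$, the functional $\Phi-\frac\chi2\|\cdot\|^2$ is convex, and $F$ is continuous and sublinear. The Hahn–Banach theorem gives

$$F(v)=\max_{p\in K}(p,v),\qquad K=\{p\in L_2(\Omega):(p,v)\le F(v)\ \ \forall v\in L_2(\Omega)\}.$$

We use the entropy theorem for Besov spaces [17, Sect. 3.3]. Let $D$ be a ball, and suppose $s_1-s_2>n(1/p_1-1/p_2)^+$. Then for small $r$ the unit ball of $B^{s_1}_{p_1q_1}(D)$ has an $r$-net in $B^{s_2}_{p_2q_2}(D)$ with at most $\exp(Cr^{-n/(s_1-s_2)})$ points. In particular, the unit ball of $L_2(\Omega)$ has an $r$-net for the norm $\|\cdot\|_{-1}$ with at most $\exp(Cr^{-n})$ points.

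**Lemma 3.1** *For small $r$ the set $K$ contains an $r$-net for the $L_2$ norm with at most $\exp(C\mathcal H(r))$ points. If $g=0$, then $K=\{0\}$.*

*Proof* The last assertion is clear. Let $g\ne0$ and $p\in K$. From $(p,v)\le\varkappa\|g\|\,\|v\|_{-1}$ we get $p\in H_0^1(\Omega)$ and $\|\nabla p\|\le\varkappa\|g\|$.

For a non-negative $\varphi\in C_c^\infty(\mathbb R^n)$, Lemma 2.1(ii) gives $y[-\Delta\varphi]\le\varphi$. Hence $(p,-\Delta\varphi)\le(g,\varphi)$. So $\mu=g+\Delta p$ is a non-negative measure on $\mathbb R^n$, supported in $\overline\Omega$. Testing with a function equal to one near $\overline\Omega$ shows that its mass is $|\mu|=\int g\,dx$.

Let $n\le3$. The measures $(1-\Delta)p$ have uniformly bounded variation, so they are bounded in $B^0_{1\infty}(\mathbb R^n)$. Therefore $K$ is bounded in $B^2_{1\infty}(\mathbb R^n)$. Since $2>n/2$, the entropy theorem with $B^0_{22}=L_2$ gives the required covering.

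Let $n\ge4$. Let $\Gamma$ be the fundamental solution of $-\Delta$, let $\vartheta_r$ be a standard mollifier of radius $r$, and put $\Gamma_r=\Gamma*\vartheta_r$. Then

$$p*\vartheta_r=\Gamma_r*g-\Gamma_r*\mu,\qquad\|p-p*\vartheta_r\|\le r\|\nabla p\|\le Cr.$$

We have $0\le\Gamma_r(x)\le C(r+|x|)^{2-n}$ and $|\nabla\Gamma_r|\le Cr^{1-n}$. In particular,

$$\|\Gamma_r(\cdot-z)\|^2\le Cr^{4-n}L(r)\quad\forall z\in\overline\Omega.$$

Take $k=\lceil r^{2-n}L(r)\rceil$ independent random points $z_j$ with the law $\mu/|\mu|$. By independence,

$$\mathbb E\,\Big\|\Gamma_r*\mu-\frac{|\mu|}k\sum_{j=1}^k\Gamma_r(\cdot-z_j)\Big\|^2\le\frac{Cr^{4-n}L(r)}k\le Cr^2.$$

Fix points for which the squared norm is at most $Cr^2$. Move each of them to a nearest point of the lattice $r^n\mathbb Z^n$. This adds an error of at most $Cr$. At most $Cr^{-n^2}$ lattice points can occur. So $K$ is covered by $(Cr^{-n^2})^k\le\exp(C\mathcal H(r))$ balls of radius $Cr$.

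In both cases it remains to divide $r$ by a constant and to move the centres into $K$. □

Let $\{w_i\}$ be a $\tau/4$-net of the unit ball of $L_2(\Omega)$ for the norm $\|\cdot\|_{-1}$. Let $\{p_j\}\subset K$ be the net of Lemma 3.1 with $r=\sqrt{\chi\eta}/2$. Choose $A\ge1$ such that $|\Phi(v)-(p,v)|\le A$ for $\|v\|\le1$ and $p\in K$. Define the convex functionals

$$d_i(v,y)=\|v-w_i\|_{-1}+\|\nabla(y-y[w_i])\|,$$

$$J_{ij}(v,y)=\Phi(v)-(p_j,v)+\frac{6A}\tau\Big(d_i(v,y)-\frac\tau2\Big)^+.$$

**Problem P2** *For all $i,j$ find $u_{ij}=(v_{ij},y_{ij})\in V\times Y$ that minimizes $J_{ij}$ on $V\times Y$ with an error of at most $\eta/4$.*

Retain the pairs with $d_i(u_{ij})\le\tau$. By $\hat v$ denote a retained control with the least value of $E$.

**Theorem 3.2** *For small $\eta$ and $\tau$ the control $\hat v$ exists and is an $(\eta,\tau)$-solution. It can be found with at most $\exp\big(C\tau^{-n}+C\mathcal H(\sqrt\eta)\big)$ projections onto $V\times Y$. If $y_\partial\le0$, then $\exp(C\tau^{-n})$ convex steps suffice.*

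*Proof* By Lemma 2.1(i), every retained pair satisfies $\|\nabla(y[v_{ij}]-y_{ij})\|\le d_i(u_{ij})\le\tau$.

Take any $u=(v,y[v])\in U$, and $p\in K$ with $F(v)=(p,v)$. Choose $i,j$ such that $\|v-w_i\|_{-1}\le\tau/4$ and $\|p-p_j\|\le r$. Then $d_i(u)\le\tau/2$, so

$$J_{ij}(u)=E(v)+(p-p_j,v)\le A.$$

Hence $J_{ij}(u_{ij})\le2A$, and the last term of $J_{ij}(u_{ij})$ is at most $3A$. So $u_{ij}$ is retained.

Put $s=\|v_{ij}-v\|$. Strong convexity in $v$ gives

$$J_{ij}(u_{ij})-\frac\eta4\le J_{ij}\Big(\frac{u_{ij}+u}2\Big)\le\frac{J_{ij}(u_{ij})+J_{ij}(u)}2-\frac\chi8s^2.$$

Since $F(v_{ij})\ge(p,v_{ij})$, we obtain

$$E(v_{ij})\le J_{ij}(u_{ij})+(p_j-p,v_{ij})\le E(v)+\frac\eta2+rs-\frac\chi4s^2\le E(v)+\frac\eta2+\frac{r^2}\chi.$$

Thus $E(\hat v)\le\inf I(U)+\eta$.

There are at most $\exp(C\tau^{-n}+C\mathcal H(\sqrt\eta))$ pairs $(i,j)$, and at most $\exp(C\tau^{-n})$ if $y_\partial\le0$. Each pair needs one convex step.

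Alternatively, use the projected subgradient method [8]. After $k$ iterations on a convex set of diameter $R$ in a Hilbert space, its error for a convex functional with subgradients bounded by $G$ is $O(GR/\sqrt k)$. Here $R\le C$ and $G\le C/\tau$, so $C(\eta\tau)^{-2}$ projections suffice for each pair. This factor is absorbed by the first exponential bound. □

## 4 Lower Bound for the State Constraint

Let $\{u_\sigma:\sigma\in\Sigma\}\subset W$ be a finite family with $|\Sigma|\ge2$. By $P_0$ denote the convex hull of the midpoints $(u_\sigma+u_{\sigma'})/2$, $\sigma\ne\sigma'$. By $P_\sigma$ denote the convex hull of $P_0$ and $u_\sigma$. For a non-empty closed bounded convex set $T\subset W$ put

$$S_0=T+P_0,\qquad S_\sigma=T+P_\sigma.$$

A method can be run with any of these sets in place of $V\times Y$.

**Lemma 4.1** (i) *A convex set disjoint from $S_0$ meets at most one $S_\sigma$.*

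(ii) *For a deterministic method, the first $N$ answers for $S_\sigma$ coincide with those for $S_0$, except for at most $N$ indices $\sigma$.*

(iii) *Suppose the sets $S_\sigma$ define problems in $\mathcal P$, and no control is an $(\eta,\tau)$-solution of two of them. Then a randomized method that solves each of them with probability at least $1/2$ needs at least $|\Sigma|/2-1$ steps.*

*Proof* Suppose a convex set disjoint from $S_0$ contains

$$a=t+(1-s)b+su_\sigma,\qquad a'=t'+(1-s')b'+s'u_{\sigma'},$$

where $\sigma\ne\sigma'$, $t,t'\in T$, $b,b'\in P_0$ and $s,s'\in[0,1]$. Then $s,s'>0$. In the point $(s'a+sa')/(s+s')$ the vectors $u_\sigma$ and $u_{\sigma'}$ have equal weights. So this point lies in $S_0$, which is a contradiction.

Let $u_0$ be the answer for a functional $J$ on $S_0$. Define

$$X=\{u:J(u)<J(u_0)\}\cup\{u:J(u)=J(u_0),\ \|u\|_W<\|u_0\|_W\}.$$

If $J=+\infty$ on $S_0$, put $X=\{J<+\infty\}$ instead. The set $X$ is convex and disjoint from $S_0$. If $S_\sigma$ does not meet $X$, it gives the same answer as $S_0$. Apply (i) to the $N$ functionals chosen during the run on $S_0$. Induction on the steps proves (ii).

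By (ii), for each value of the random parameter the method succeeds for at most $N+1$ indices. Averaging over this parameter gives $|\Sigma|/2\le N+1$. □

Now we construct a family of states. Put $\phi(x)=\prod_{k=1}^n\sin^2(\pi x_k)$ on $(0,1)^n$ and $\phi=0$ elsewhere. Then $\phi\in C^{1,1}(\mathbb R^n)$ and $|\Delta\phi|\le b$, where $b=2\pi^2n$.

Divide an open cube $Q\subset\Omega$ into $M=m^n$ cubes $Q_i$ of side $h$, where $m$ is even. Let $\phi_i$ be the translated and dilated copy of $\phi$ on $Q_i$, of height one. Group the indices into $M/2$ pairs. By $\Theta$ denote the set of $t\in[0,1]^M$ whose two coordinates in each pair have the sum one.

Two independent random vertices of $\Theta$ have more than $M/3$ common ones with probability at most $e^{-M/36}$, by Hoeffding's inequality. So a greedy choice gives a set $\Sigma$ of vertices such that

$$|\Sigma|\ge e^{M/36},\qquad\sum_i\sigma_i\sigma_i'\le M/3\quad\text{for distinct }\sigma,\sigma'\in\Sigma.\tag{3}$$

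Define

$$z_\sigma=\sum_i\sigma_i\phi_i,\qquad f_t=-\sum_i\big(t_i\Delta\phi_i+(1-t_i)bh^{-2}1_{Q_i}\big).$$

**Lemma 4.2** (i) *For $t\in\Theta$ and $\sigma\in\Sigma$ we have*

$$|f_t|\le bh^{-2},\qquad f_t\le-\Delta\sum_i(2t_i-1)^+\phi_i,\qquad y[f_\sigma]=z_\sigma.$$

(ii) *Let $y\in H_0^1(\Omega)$ vanish on a set $G\subset Q$ with $|G|\ge2|Q|/5$. Let $z$ be a convex combination of midpoints $(z_\sigma+z_{\sigma'})/2$, $\sigma\ne\sigma'$. Then, with $c_1>0$ depending only on $n$,*

$$\|\nabla(y-\alpha z)\|_{L_2(Q)}\ge c_1\alpha h^{-1}|Q|^{1/2}\quad\forall\alpha>0.$$

*Proof* The first two assertions of (i) follow from $|\Delta\phi_i|\le bh^{-2}$, on treating the cases $t_i\le1/2$ and $t_i\ge1/2$ separately. The function $-\Delta z_\sigma-f_\sigma$ is non-negative and vanishes where $z_\sigma>0$. This gives the third.

Choose $\varepsilon>0$ such that the subset of the unit cube where $|\nabla\phi|<\varepsilon$ has measure at most $1/30$. By (3), a midpoint $z$ has a coefficient of at least $1/2$ on at least $2M/3$ cubes. So $|\nabla z|\ge\varepsilon/(2h)$ in $Q$ outside a set of measure at most $11|Q|/30$. Hence

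$$\int_G|\nabla z|\,dx\ge\frac{\varepsilon|Q|}{60h}.$$

The left side is linear in the non-negative coefficients of $z$, so the inequality extends to convex combinations. Since $\nabla y=0$ a.e. on $G$, the Cauchy–Schwarz inequality gives (ii). □

Fix the cube $Q$, put $\beta=\frac12|\Omega|^{-1/2}$, and consider the ball

$$V_*=\big\{v\in L_2(\Omega):\|v+\beta\|^2\le\tfrac35\beta^2|Q|\big\}.$$

It is contained in the unit ball.

**Theorem 4.3** *For every $y_\partial$, every $\eta>0$ and small $\tau$ we have $\ln N(\eta,\tau)\ge c\tau^{-n}$. This bound holds already for problems with $V=V_*$ that have an admissible pair in the norm interior of $V\times Y$.*

*Proof* Let $v\in V_*$, $y=y[v]$ and $O=\{y>0\}$. Testing (2) with $(y-s)^+$, $s>0$, gives $(v,\min(y,s))\ge0$. Divide by $s$ and let $s\to0$. We get $\int_Ov\,dx\ge0$. Therefore

$$\beta|O|\le\int_O(v+\beta)\,dx\le\beta\big(\tfrac35|Q|\,|O|\big)^{1/2}.$$

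So $|O|\le3|Q|/5$, and Lemma 4.2(ii) applies to the state of every control from $V_*$.

Put $a=\beta/(4b)$. Let $m$ be the largest even integer with $c_1ah|Q|^{1/2}\ge3\tau$. Then $m\asymp1/\tau$. Define $y_\sigma=ah^2z_\sigma$. Let $v_\sigma=-\Delta y_\sigma$ on the cubes with $\sigma_i=1$, and $v_\sigma=-\beta$ in the rest of $\Omega$. Then $y[v_\sigma]=y_\sigma$. Since $\int\Delta\phi_i\,dx=0$,

$$\|v_\sigma+\beta\|^2=\tfrac12\beta^2|Q|+\|\Delta y_\sigma\|^2\le\tfrac{17}{32}\beta^2|Q|<\tfrac35\beta^2|Q|.$$

Apply Lemma 4.1 with $u_\sigma=(0,y_\sigma)$ and $T=V_*\times\{\|\nabla y\|\le\tau\}$. Then $S_0=V_*\times Y_0$ and $S_\sigma=V_*\times Y_\sigma$. We have $Y_\sigma\subset Y_{\max}$ for small $\tau$, because $\|\nabla y_\sigma\|\le Ch$. The admissible pair $(v_\sigma,y_\sigma)$ is an interior point of $S_\sigma$.

By Lemma 4.2(ii), $\operatorname{dist}(y[v],Y_0)\ge2\tau$ for all $v\in V_*$. So the convex set $\{v\}\times\{y:\|\nabla(y-y[v])\|\le\tau\}$ meets at most one $S_\sigma$. Thus no control is an $(\eta,\tau)$-solution of two of these problems. Lemma 4.1(iii) and (3) finish the proof. □

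## 5 Second Lower Bound

Now we remove the state constraint. We need many controls of moderate norm such that averaging any two of them noticeably lowers the state. For $n\le3$ the previous family is sufficient. For $n\ge4$ a larger family is obtained by choosing the positions of very small holes.

**Lemma 5.1** *Suppose $Q=(0,1)^n\subset\Omega$. For small $r$ there exist a finite set $\Sigma$ with $\ln|\Sigma|\ge c\mathcal H(r)$, a number $\Lambda$, and functions $f_*$, $f_\sigma$ $(\sigma\in\Sigma)$ vanishing outside $Q$, such that for all distinct $\sigma,\sigma'\in\Sigma$*

$$(f_*,f_\sigma)=0,\qquad\|f_*\|\le Cr^{-2},\qquad\|f_\sigma\|\le Cr^{-1},\tag{4}$$

$$y[f_*+f_\sigma]\le2\cdot1_Q,\tag{5}$$

$$\int_\Omega y[f_*+f_\sigma]\,dx\ge\Lambda+c_0,\qquad\int_\Omega y\Big[f_*+\frac{f_\sigma+f_{\sigma'}}2\Big]dx\le\Lambda.\tag{6}$$

*The positive constants $c,C,c_0$ and the bound on $r$ depend only on $n$.*

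*Proof* Let $n\le3$. Take $f_*=0$ and the functions $f_\sigma$ of Section 4 with an even $m\asymp r^{-1/2}$. Then (4) and (5) hold, and $\int y[f_\sigma]\,dx=\frac12\int\phi\,dx$. By Lemmas 4.2(i) and 2.1(ii), the state of a midpoint is at most $\sum\sigma_i\sigma_i'\phi_i$. By (3) its integral is at most $\frac13\int\phi\,dx$. This gives (6).

Let $n\ge4$. We divide the proof into four steps.

*Step 1. Construction.* Put $Q'=(2/5,3/5)^n$ and $D=(1/5,4/5)^n$. All cut-off functions below take values in $[0,1]$. Fix $\zeta\in C_c^\infty(D)$ equal to one on $Q'$, and $\xi\in C_c^\infty(Q)$ equal to one on $D$.

Divide $Q'$ into $M=m^n$ cubes of side $h=1/(5m)$, and put

$$\rho=h^{n/(n-2)},\qquad s=\sqrt{h\rho}.$$

Then $M\rho^{n-2}=5^{-n}$ and $h/s=s/\rho=\rho^{-1/n}$. Choose $m$ so that $\rho^2L(\rho)\asymp r^2$. The $i$-th cube contains disjoint open balls $B(x_{ik},s)$, $1\le k\le q$, where

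$$q=\lfloor h/(2s)\rfloor^n\asymp\rho^{-1}.$$

Take $\psi\in C_c^\infty(B(0,2\rho))$ equal to one on $B(0,\rho)$, with $\int|\Delta\psi|^2dx\le C\rho^{n-4}$. There is also $\Psi\in C_c^\infty(B(0,s))$, equal to one on $B(0,2\rho)$, with

$$\int|\Delta\Psi|^2dx\le C\rho^{n-4}/L(\rho).\tag{7}$$

For $n\ge5$ take $\Psi(x)=\psi(x/2)$. For $n=4$ take

$$\Psi(x)=\omega\Big(\frac{\ln(s/|x|)}{\ln(s/(2\rho))}\Big),$$

where $\omega$ is smooth, equal to zero on $(-\infty,1/3]$ and equal to one on $[2/3,\infty)$. Then $|\Delta\Psi|\le C|x|^{-2}/\ln(1/\rho)$ for $2\rho<|x|<s$, and (7) follows.

For $\sigma\in\{1,\dots,q\}^M$ define

$$w_*=\zeta-\tfrac12\sum_{i,k}\psi(\cdot-x_{ik}),\qquad\Psi_\sigma=\sum_i\Psi(\cdot-x_{i\sigma_i}),\qquad w_\sigma=w_*-\Psi_\sigma,$$

$$f_*=-\Delta w_*-|\Delta\xi|,\qquad f_\sigma=\Delta\Psi_\sigma.$$

The function $f_\sigma$ vanishes outside the annuli $2\rho<|x-x_{i\sigma_i}|<s$, and $f_*$ vanishes on them. Moreover,

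$$\|f_\sigma\|^2\le\frac{CM\rho^{n-4}}{L(\rho)}\le Cr^{-2},\qquad\|f_*\|^2\le C+CMq\rho^{n-4}\le C\rho^{-3}\le Cr^{-4}.$$

This proves (4). We have $w_\sigma\in C_c^\infty(D)$ and $-1/2\le w_\sigma\le1$. So $w_\sigma+\xi\ge0$. Also $-\Delta(w_\sigma+\xi)\ge f_*+f_\sigma$, and Lemma 2.1(ii) gives (5). Note that $\Lambda_0=\int w_\sigma\,dx$ does not depend on $\sigma$.

*Step 2. The state of one control.* Put $O=\bigcup_iB(x_{i\sigma_i},\rho)$. Let $\Pi\in H_0^1(D)$ solve $-\Delta\Pi=\rho^{-2}1_O$. Comparison with the Newtonian potential gives

$$0\le\Pi(x)\le C\sum_i\min\big\{1,(\rho/|x-x_{i\sigma_i}|)^{n-2}\big\}.$$

At most $C(j+1)^{n-1}$ of these centres have their distance from $x$ in $[jh,(j+1)h)$. Hence

$$\Pi\le C+C\sum_{1\le j\le C/h}j^{n-1}\Big(\frac\rho{jh}\Big)^{n-2}\le C+C\rho^{n-2}h^{-n}\le C_1.$$

On the other hand,

$$c\le\rho^{-2}|O|=-\int_D\Pi\,\Delta\zeta\,dx\le C\int_D\Pi\,dx.$$

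Put $R=y[f_*+f_\sigma]-w_\sigma$. Since $\Delta\xi=0$ in $D$, we have $-\Delta R\ge0$ there. Since $w_\sigma=-1/2$ on $O$, we have $R\ge1/2$ on $O$.

Consider $e=(\Pi/(2C_1)-R)^+$ on $D$. It vanishes on $O$. It belongs to $H_0^1(D)$, because $0\le e\le(\Pi/(2C_1)+w_\sigma)^+$. Therefore

$$\int_D|\nabla e|^2dx=\frac1{2C_1\rho^2}\int_Oe\,dx-\int_D\nabla R\cdot\nabla e\,dx\le0.$$

So $R\ge\Pi/(2C_1)$ in $D$. For some $c_0>0$ depending only on $n$ we obtain

$$\int_\Omega y[f_*+f_\sigma]\,dx\ge\Lambda_0+2c_0.$$

*Step 3. The state of a midpoint.* Suppose $\sigma$ and $\sigma'$ agree in at most $\theta M$ positions. Put $\bar w=(w_\sigma+w_{\sigma'})/2$. Outside $Q'$ we have $\bar w=\zeta\ge0$. In a cube with $\sigma_i\ne\sigma_i'$ we have $w_*\ge1/2$ and $(\Psi_\sigma+\Psi_{\sigma'})/2\le1/2$, so $\bar w\ge0$. In a cube with $\sigma_i=\sigma_i'$ the function $\bar w$ can be negative only in $B(x_{i\sigma_i},2\rho)$, and there $\bar w\ge-1/2$. Thus

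$$z=\bar w+\sum_{i:\,\sigma_i=\sigma_i'}\min\big\{1,(2\rho/|x-x_{i\sigma_i}|)^{n-2}\big\}$$

is a non-negative function from $H^1(\Omega)$. The terms of the sum are superharmonic, so $-\Delta z\ge f_*+(f_\sigma+f_{\sigma'})/2$.

By Lemma 2.1(ii), the state of the midpoint is at most $z$. By (5) and convexity, it vanishes outside $Q$. Hence its integral is at most

$$\int_Qz\,dx\le\Lambda_0+C\theta M\rho^{n-2}\le\Lambda_0+C_2\theta.$$

Fix $\theta\in(0,1)$ with $C_2\theta\le c_0$. Then (6) holds for such pairs with $\Lambda=\Lambda_0+c_0$.

*Step 4. Counting.* At most $2^Mq^{(1-\theta)M}$ words agree with a given word in more than $\theta M$ positions. A greedy choice gives a set $\Sigma$ of at least $(q^\theta/2)^M$ words, any two of which satisfy the assumption of Step 3. For small $r$,

$$\ln|\Sigma|\ge c\rho^{2-n}\ln(1/\rho)\ge c\mathcal H(r).\qquad\square$$

**Theorem 5.2** *Suppose $y_\partial>0$ on a set of positive measure. For small $\eta$ and every $\tau>0$ we have $\ln N(\eta,\tau)\ge c\mathcal H(\sqrt\eta)$. This bound holds already for problems with $Y=Y_{\max}$.*

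*Proof* By the Lebesgue differentiation theorem, there exist $\gamma>0$ and a cube $Q_0=x_0+\ell(0,1)^n\subset\Omega$ such that

$$\int_{Q_0}|y_\partial-\gamma|\,dx\le\tfrac14\gamma c_0\ell^n.$$

Apply Lemma 5.1 in the set $(\Omega-x_0)/\ell$. Put $\delta=\varepsilon r^2$ and

$$v_*(x)=\frac\delta{\ell^2}f_*\Big(\frac{x-x_0}\ell\Big),\qquad v_\sigma(x)=v_*(x)+\frac\delta{\ell^2}f_\sigma\Big(\frac{x-x_0}\ell\Big).$$

The corresponding states are the dilated states of the lemma multiplied by $\delta$. By (4), $\|v_\sigma\|\le C\varepsilon\le1$ for small $\varepsilon$.

Let $V_0$ be the convex hull of the midpoints of distinct controls $v_\sigma$. Take $v\in V_0$ and $\sigma\in\Sigma$. The orthogonality in (4) gives

$$\|v\|^2\ge\|v_*\|^2\ge\|v_\sigma\|^2-C\delta^2r^{-2}.$$

By (5), (6) and Lemma 2.1(iii), both $y[v]$ and $y[v_\sigma]$ lie between $0$ and $2\delta1_{Q_0}$, and

$$\int_\Omega\big(y[v_\sigma]-y[v]\big)dx\ge c_0\delta\ell^n.$$

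By the choice of $Q_0$, we get $(y_\partial,y[v_\sigma]-y[v])\ge\gamma c_0\delta\ell^n/2$. Therefore

$$E(v)-E(v_\sigma)\ge\tfrac12\gamma c_0\ell^n\delta-2\ell^n\delta^2-C\chi\delta^2r^{-2}\ge c_2r^2,$$

if $\varepsilon$ is a sufficiently small constant. Choose $r=\sqrt{2\eta/c_2}$.

Apply Lemma 4.1 with $u_\sigma=(v_\sigma,0)$ and $T=\{0\}\times Y_{\max}$. Then $S_\sigma=V_\sigma\times Y_{\max}$ defines a problem in $\mathcal P$. By the last inequality, all its $(\eta,\tau)$-solutions lie in $V_\sigma\setminus V_0$. These sets are pairwise disjoint, by Lemma 4.1(i) applied to one-point sets. Lemma 4.1(iii) gives the result. □

Theorems 3.2, 4.3 and 5.2 together give the main result.

**Theorem 5.3** *Let $\Omega\subset\mathbb R^n$ be non-empty, open and bounded, $\chi>0$ and $y_\partial\in L_2(\Omega)$. If $y_\partial>0$ on a set of positive measure, then (1) holds for all small $\eta$ and $\tau$. Otherwise $\ln N(\eta,\tau)\asymp\tau^{-n}$ for all small $\eta$ and $\tau$. The constants depend only on $\Omega$, $\chi$ and $y_\partial$.*

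**Remark 5.4** Without a state constraint, Theorem 3.2 can be used with a fixed $\tau$. Under the assumption of Theorem 5.2, the exact order for this subclass is therefore $\mathcal H(\sqrt\eta)$. For $n\le3$ and $\eta=\tau$, the state constraint raises the exponent from $n/4$ to $n$.

## 6 Minimizing Sequences

The difficult problems above depend on the accuracy. We now show that slow convergence also occurs on one fixed problem, at all late steps. By $v^N$ denote the control proposed after $N$ steps. In this section we assume that $v^N$ is jointly measurable in the random parameter and in the set $Y$, with the Hausdorff metric.

**Theorem 6.1** (i) *There is a deterministic method such that, for all problems in $\mathcal P$ and all large $N$, the control $v^N$ is an $(e_N,e_N)$-solution with $e_N=C(\ln N)^{-1/n}$.*

(ii) *There is a set $V$ with the following property. For every randomized method that proposes controls in $V$, there is a set $Y$ with $(V,Y)\in\mathcal P$ such that, almost surely, for all large $N$,*

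$$\operatorname{dist}(y[v^N],Y)\ge c(\ln N)^{-1/n}(\ln\ln N)^{-n-2}.$$

*Proof* For (i), run the method of Theorem 3.2 successively with $\eta=\tau=2^{-k}$, starting from a large $k$. Always propose the last completed result. Since $\mathcal H(\sqrt\tau)\le C\tau^{-n}$, stage $k$ is completed within $\exp(C2^{kn})$ steps. This proves (i).

For (ii), choose disjoint cubes $Q^j\subset\Omega$ with sides $\ell_j=\ell j^{-2}$, $j\ge1$. Carry out the construction of Section 4 in $Q^j$ with $m=2^j$, and mark its objects by $j$. Thus $M_j=2^{jn}$ and $h_j=2^{-j}\ell_j$. For a small constant $a>0$ put

$$V=\Big\{a\sum_jh_j^2f^j_{t^j}:\ t^j\in\Theta_j\Big\}.$$

This is a compact convex subset of the unit ball. By Lemmas 4.2(i) and 2.1(ii), the state of each of its controls satisfies

$$0\le y[v]\le a\sum_jh_j^2\sum_i(2t_i^j-1)^+\phi_i^j.$$

In each pair at most one coordinate exceeds $1/2$. So $y[v]$ vanishes on at least half of every cube $Q^j$.

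For $\sigma\in\Sigma_j$, let $Y^j_\sigma$ be the convex hull of $ah_j^2z^j_\sigma$ and of all midpoints of distinct functions $ah_j^2z^j_{\sigma'}$, $\sigma'\in\Sigma_j$. Choose $\sigma^j\in\Sigma_j$ independently and uniformly, and put $Y=\sum_jY^j_{\sigma^j}$. This is a compact convex subset of $Y_{\max}$ for small $a$. It contains $a\sum_jh_j^2z^j_{\sigma^j}$, which is the state of the control with $t^j=\sigma^j$. So $(V,Y)\in\mathcal P$.

Put

$$\tau_j=\tfrac12c_1ah_j\ell_j^{n/2}=c\,2^{-j}j^{-n-2},\qquad N_j=\lceil e^{M_j/72}\rceil.$$

Let $\mathcal A_j$ be the event that $\operatorname{dist}(y[v^N],Y)\le\tau_j$ for some $1\le N\le N_j$. Fix the random parameter of the method and all $\sigma^k$ with $k\ne j$. Apply Lemma 4.1 with

$$u_\sigma=(0,ah_j^2z_\sigma^j),\qquad T=V\times\sum_{k\ne j}Y^k_{\sigma^k}.$$

At most $N_j$ values of $\sigma^j$ change the first $N_j$ answers of the run on $S_0$. By Lemmas 4.2(ii) and 4.1(i), each of the first $N_j$ controls of that run has its state within $\tau_j$ of $Y$ for at most one value of $\sigma^j$. Hence

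$$\mathbb P(\mathcal A_j)\le2N_j/|\Sigma_j|\le4e^{-M_j/72}.$$

By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed sequence $(\sigma^j)$ for which almost surely only finitely many events $\mathcal A_j$ occur. For large $N$ choose $j$ with $N_{j-1}<N\le N_j$. Then $\operatorname{dist}(y[v^N],Y)>\tau_j$, while $2^j\le C(\ln N)^{1/n}$ and $j\le C\ln\ln N$. This proves (ii). □

Thus, for general convex constraints, no choice of penalties and no iteration built from convex steps can guarantee an algebraic rate of convergence. The lower bounds use the generality of $V$ and $Y$ and the oracle access to them. They do not settle the complexity for explicitly given pointwise bounds, where faster methods may exist.

## References

1. F. Mignot, Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
2. M. Bergounioux, D. Tiba, Optimal control for the obstacle problem with state constraints. ESAIM Proc. **4**, 7–19 (1998)
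3. I. Neitzel, G. Wachsmuth, First-order conditions for the optimal control of the obstacle problem with state constraints. arXiv:2012.15324
4. A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem. arXiv:1810.08556
5. S. Serovajsky, Optimization control problems for systems described by elliptic variational inequalities with state constraints, in *Methods of Fourier Analysis and Approximation Theory*, ed. by M. Ruzhansky, S. Tikhonov (Springer, 2016). DOI 10.1007/978-3-319-27466-9_14
6. J. Warga, *Optimal Control of Differential and Functional Equations* (Academic, New York, 1972)
7. B. Houska, B. Chachuat, Global optimization in Hilbert space. Math. Program. **173**, 221–249 (2019)
8. A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983)
9. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
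10. J.F. Toland, A duality principle for non-convex optimisation and the calculus of variations. Arch. Ration. Mech. Anal. **71**, 41–61 (1979)
11. S.A. Vavasis, Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
12. G. Pisier, Remarques sur un résultat non publié de B. Maurey, in *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5 (École Polytechnique, Palaiseau, 1981)
13. V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
14. M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
15. D. Cioranescu, F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials* (Birkhäuser, Boston, 1997), pp. 45–93
16. D.R. Adams, A sharp inequality of J. Moser for higher order derivatives. Ann. Math. **128**, 385–398 (1988)
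17. D.E. Edmunds, H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators* (Cambridge University Press, Cambridge, 1996)
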